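# ON THE LEVENBERG-MARQUARDT SCHEME IN BANACH SPACES WITHOUT THE BREGMAN DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularizing Levenberg-Marquardt scheme has been carried over to Banach spaces by penalizing each step with a Bregman distance. We ask when the norm of the increment can be used instead. For linear operators on uniformly convex spaces whose scales separate rapidly, we reduce this question to a Schauder basis problem. For the backward heat equation in $L^p(0,\pi)$, $1<p<\infty$, the scheme with the norm converges for every exact solution if and only if $p>p_*=1.113\ldots$, a number determined by the vanishing of an explicit series. For $p<p_*$ the iterates tend to infinity in norm for an open dense set of exact solutions. Moreover, every separable uniformly convex space not isomorphic to a Hilbert space carries a compact injective linear operator for which the iterates are unbounded for a residual set of exact solutions.

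**Key words.** Inverse problems in Banach spaces, Levenberg-Marquardt scheme, Bregman distance, backward heat equation, Schauder basis, Dirichlet series

**AMS subject classifications.** 65J20, 47A52, 46B15, 46C15, 42C30

**1. Introduction.** We are concerned with ill-posed equations

$$F(x)=y \tag{1.1}$$

between real Banach spaces $\mathcal X$ and $\mathcal Y$, where $y$ is known only through data $y^\delta$ with $\|y^\delta-y\|\le\delta$. In Hilbert spaces, Hanke's regularizing Levenberg-Marquardt scheme [3] takes the shortest step that reduces the linearized residual by a prescribed factor. Jin [7] extended it to uniformly convex and uniformly smooth $\mathcal X$ and smooth $\mathcal Y$, and proved convergence under the tangential cone condition. Ishida and Nagayasu [6] have since treated it under Hölder stability. In both papers the step is measured by the Bregman distance of a power of the norm.

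That distance depends on the position of the origin, whereas Hanke's scheme does not. If the origin is moved to the current iterate before each step of [7], the penalty becomes a power of $\|x-x_n\|$ and one again takes the shortest step. The Bregman distance is introduced in [7] as the more convenient tool. We ask when it is actually needed. The question is already substantial for an injective linear operator $F=T$, and we keep to this case. The scheme of [7] then converges from every initial guess.

With geometrically decreasing parameters fixed in advance, the norm-penalized iteration is the hierarchical decomposition of Tadmor, Nezzar and Vese [16], extended to inverse problems in [12]. Conditions for the convergence of its iterates are listed as an open question in [8]. The closest results we know are those of Rebegoldi and Rondi [14, 15]. They prove convergence for Hilbert norms, and construct particular Banach norms and operators for which it fails. Our analysis covers that parameter choice, for exact data, as well as Hanke's.

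We treat operators $Tx=\sum\sigma_k\phi_k(x)u_k$ on uniformly convex spaces, with $\sigma_{k+1}/\sigma_k\to0$ sufficiently fast. The iteration turns out to expand the initial error, up to a compact perturbation, in a system $\{f_k\}$ determined by the functionals $\phi_k$ and the norm. Its convergence is governed by the basis properties of this system (Theorem 4.2). This has two consequences.

First, the method fails for some compact injective operator on *every* separable uniformly convex space that is not isomorphic to a Hilbert space (Theorem 4.3). Here we use the complemented subspaces theorem of Lindenstrauss and Tzafriri [9].

Second, for the backward heat equation in $L^p(0,\pi)$, $1<p<\infty$, there is a sharp threshold. The method converges for all exact solutions precisely when $p>p_*$, where $1.113<p_*<1.114$ (Theorem 5.3). The threshold does not depend on the final time, on the Lebesgue norm used for the data, or on the parameters of the method. It arises because the $f_k$ are the dilates of $|\sin\xi|^{q-2}\sin\xi$, where $1/p+1/q=1$. The link between dilation systems and Dirichlet series goes back to Wintner [17] and Beurling and was developed in [4]. It has been applied to the $p$-sine functions in [1, 2], and trigonometric polynomials are treated in [11]. We use this link and determine the exact exponent at which our series acquires a zero.

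Section 2 constructs the system $\{f_k\}$. Section 3 formulates the method and describes its increments. Section 4 contains the convergence criterion and the result on general spaces, and Section 5 is devoted to the heat equation.

**2. Preliminaries.** Standard facts on bases and uniform convexity are taken from [10]. Let $\mathcal X$ be uniformly convex. Then it is reflexive, and weak convergence together with convergence of norms implies strong convergence.

Let $\{\phi_k\}_{k\ge1}\subset\mathcal X^*$ be bounded, linearly independent and total, the last meaning that only $x=0$ is annihilated by all $\phi_k$. Put $V_0=\mathcal X$ and $V_k=\{x:\phi_1(x)=\dots=\phi_k(x)=0\}$. We define

$$f_k:=\operatorname{argmin}\{\|v\|: v\in V_{k-1},\ \phi_k(v)=1\},\qquad E:=\overline{\operatorname{span}}\{f_k:k\ge1\}.$$

The matrix $(\phi_i(f_j))$ is triangular with unit diagonal, so $\mathcal X=\operatorname{span}\{f_1,\dots,f_k\}\oplus V_k$. Let $S_k$ and $P_k=I-S_k$ be the projections onto the first and second summand. With $f_k^*:=\phi_k\circ P_{k-1}$ we have

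$$S_kx=S_{k-1}x+f_k^*(x)f_k,\qquad f_k^*(f_j)=\delta_{jk}.$$

Thus $\{f_k\}$ is a Schauder basis of $E$ exactly when the $P_k$ are uniformly bounded on $E$.

Since $S_kx$ depends only on $\phi_1(x),\dots,\phi_k(x)$, we can fix a nondecreasing sequence $\beta_k\ge k$ with

$$\|S_kx\|\le\beta_k\max_{j\le k}|\phi_j(x)|. \tag{2.1}$$

The stability of the problem defining $f_k$ is measured by the nondecreasing function

$$\omega_k(\gamma):=\sup\{\|v-sf_k\|:\ 0\le s\le1,\ v\in V_{k-1},\ \phi_k(v)\ge s,\ \|v\|\le s\|f_k\|+\gamma\}.$$

Taking $s=0$ shows that $\omega_k(\gamma)\ge\gamma$.

LEMMA 2.1. *For each $k$, $\omega_k(\gamma)\to0$ as $\gamma\to0$. If $\mathcal X=L^p$, $1<p<\infty$, and $\{f_k\}$ is bounded, then $\omega_k(\gamma)\le C\gamma^{1/\max\{2,p\}}$ for all $k$ and $0<\gamma\le1$.*

*Proof.* Let $v,s$ be as in the supremum and put $R=s\|f_k\|+\gamma$. Both $v$ and $sf_k$ have norm at most $R$. Their midpoint has norm at least $R-\gamma$, by the definition of $f_k$. Hence $R\,\delta_{\mathcal X}(\|v-sf_k\|/R)\le\gamma$, where $\delta_{\mathcal X}$ is the modulus of convexity. Since $\|v-sf_k\|/2\le R\le\|f_k\|+\gamma$, the first assertion follows. The second follows from $\delta_{L^p}(\epsilon)\ge c\,\epsilon^{\max\{2,p\}}$. $\square$

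For a finite-dimensional subspace $H$ of a Banach space, let $\lambda(H)$ be the infimum of the norms of the projections onto $H$. The theorem of [9] states that a Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space. We use a standard consequence.

LEMMA 2.2. *Let $G$ be a finite-dimensional subspace of a reflexive space that is not isomorphic to a Hilbert space. Then $\lambda(H)$ is unbounded over the finite-dimensional subspaces $H\supset G$.*

*Proof.* Suppose it is bounded, and let $M$ be a closed subspace. Take uniformly bounded projections onto the finite-dimensional $H$ with $G\subset H\subset M+G$. A cluster point of this net in the weak operator topology is a projection onto $M+G$. Since $M$ has finite codimension in $M+G$, it is complemented as well. This contradicts [9]. $\square$

**3. The method.** Let $T:\mathcal X\to\mathcal Y$ be bounded, linear and injective, let $y=Tx^\dagger$, and fix $1\le r,\nu<\infty$. Starting from $x_0$ we take

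$$x_{n+1}\in\operatorname*{argmin}_{x\in\mathcal X}\big\{\|y^\delta-Tx\|^r+\alpha_n\|x-x_n\|^\nu\big\}, \tag{3.1}$$

with one of the following rules. The dependence of the iterates on the data is suppressed.

*Rule A (Levenberg-Marquardt).* Fix $0<\mu<1$ and $\tau>1/\mu$, as in [7] for linear operators. Put $\ell_n:=\mu^n\|y^\delta-Tx_0\|$, and let $n_\delta$ be the first index with $\ell_n\le\tau\delta$. For $n<n_\delta$, let $x_{n+1}$ be the point of $\{x:\|y^\delta-Tx\|\le\ell_{n+1}\}$ nearest to $x_n$. This set contains $x^\dagger$ in its interior. Inductively $\|y^\delta-Tx_n\|=\ell_n$, and by the Lagrange multiplier rule (3.1) holds with some $\alpha_n>0$. Thus the residual falls by the factor $\mu$ at each step, and $n_\delta$ is given by the discrepancy principle. Exact data, $\delta=0$, are allowed.

*Rule B (hierarchical decomposition).* The data are exact, $\alpha_n=\alpha_0\theta^n$ with $\alpha_0>0$ and $0<\theta<1$, and any minimizer in (3.1) may be taken. Put $\ell_n:=\alpha_n^{1/r}$ and $n_\delta=\infty$.

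Under either rule $\{\ell_n\}$ is a geometric sequence. We write $e_n=x^\dagger-x_n$ and $h_n=x_{n+1}-x_n$, and disregard the trivial case $e_0=0$. The errors depend only on $e_0$, the noise and the parameters.

We say that the method *converges* for $x^\dagger$ if $x_n\to x^\dagger$ for exact data and, under Rule A, $x_{n_\delta}\to x^\dagger$ as $\delta\to0$ for every choice of noisy data. It *blows up* for $x^\dagger$ if $\|x_n\|\to\infty$ for exact data and, under Rule A, $\|x_{n_\delta}\|\to\infty$ as $\delta\to0$ for every choice of noisy data.

ASSUMPTION 3.1. (a) *$\mathcal X$ is uniformly convex and $\{\phi_k\}$ is as in Section 2.*

(b) *$Tx=\sum_k\sigma_k\phi_k(x)u_k$, where the $\sigma_k$ are positive and decreasing, and $\{u_k\}\subset\mathcal Y$ is bounded and has a bounded sequence of biorthogonal functionals.*

(c) *The numbers $\epsilon_k:=\max\{\sigma_k/\sigma_{k-1},\sigma_{k+1}/\sigma_k\}$ satisfy $\beta_k^a\,\omega_k(\epsilon_k^{1/a})\to0$ for every $a\ge1$.*

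In this section $C$ denotes constants depending only on the objects in Assumption 3.1 and on $\mu,\tau,\theta,r,\nu$. In particular they do not depend on $\alpha_0$. By (c), $\beta_k^a\epsilon_k\to0$ for every $a$. Hence $T$ is compact and injective, and (2.1) gives

$$\|S_kx\|\le C\beta_k\min\{\|x\|,\|Tx\|/\sigma_k\},\qquad \|TP_kx\|\le C\beta_k\sigma_{k+1}\|x\|. \tag{3.2}$$

LEMMA 3.2. *Let Assumption 3.1 hold, and let $n<n_\delta$, $M\ge1$ and $\|e_n\|\le M$.*

(a) *$\|h_n\|\le\|e_n\|$ and $\|Te_{n+1}\|\le C_1M^\nu\ell_{n+1}$, with a constant $C_1\ge2$.*

(b) *If $z$ lies on the segment $[h_n,e_n]$ and $g\in\mathcal X$, then*

$$\|h_n\|\le\|g\|+CM\big(\|T(g-z)\|/\ell_n\big)^{1/\nu}.$$

(c) *For $\ell>0$, the increments $h_n$ of all runs of the method with $\|e_n\|\le M$ and $\ell_n\ge\ell$ form a relatively compact set.*

*Proof.* The function $R(h)=\|y^\delta-T(x_n+h)\|$ is convex and $R(e_n)\le\delta\le R(h_n)$. So with $d=\|T(g-z)\|/\ell_n$ we have $R(g)\le R(h_n)+d\ell_n$.

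Under Rule A, $R(e_n)\le\delta<\ell_n/\tau<\mu\ell_n=R(h_n)$, which gives (a). Put $\lambda=d/(\mu-1/\tau)$. If $\lambda\ge1$, then (b) follows from $\|h_n\|\le M$. Otherwise $R((1-\lambda)g+\lambda e_n)\le\mu\ell_n$, so that $\|h_n\|\le\|g\|+\lambda M$, and (b) follows since $d<1$.

Under Rule B, comparison with $e_n$ gives $R(h_n)^r+\ell_n^r\|h_n\|^\nu\le\ell_n^r\|e_n\|^\nu$, and hence (a). Part (b) is again trivial for $d\ge1$. For $d<1$, comparison with $g$ gives

$$\|h_n\|^\nu\le\|g\|^\nu+(R(h_n)/\ell_n+d)^r-(R(h_n)/\ell_n)^r\le\|g\|^\nu+CM^\nu d.$$

For (c), take a sequence of such increments and pass to a subsequence $h^{(i)}$ converging weakly to some $g$. Then $T(g-h^{(i)})\to0$. Part (b) with $z=h^{(i)}$ gives $\limsup\|h^{(i)}\|\le\|g\|$, so $h^{(i)}\to g$. $\square$

We now divide the iteration into phases. Put $\Lambda_k=\beta_k^{7\nu}$. Then $\sigma_k\Lambda_k\to0$, and $\sigma_{k+1}\Lambda_{k+1}<\sigma_k/\Lambda_k$ for all large $k$. Let $k_0$ be large, and let $N$ be the first index with $\ell_N\le\sigma_{k_0}\Lambda_{k_0}$. For $n\ge N$ define $k=k(n)\ge k_0$ by

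$$\sigma_{k+1}\Lambda_{k+1}<\ell_n\le\sigma_k\Lambda_k .$$

We also use the seminorms $|x|_k:=\|(P_{k-1}-P_k)x\|+\|P_kx\|$.

LEMMA 3.3. *Let Assumption 3.1 hold. There are constants $k_0$ and $0<c_0<1$ with the following property. Suppose that $\|Te_0\|\le2\ell_0$ and that $\|e_n\|\le c_0$ for $n\le\min\{N,n_\delta\}$. Then for $N\le n<n_\delta$ we can write*

$$h_n=s_nf_{k(n)}+w_n,\qquad\text{with}\quad\sum_{n:\,k(n)=k}\|w_n\|\le\beta_k^{-3}\quad(k\ge k_0), \tag{3.3}$$

*where $s_n$ lies between $0$ and $f^*_{k(n)}(e_n)$. Moreover, for $N\le m\le n\le n_\delta$ and $k=k(n)$,*

$$\|e_n\|\le\beta_k,\qquad\|Te_n\|\le C_1\beta_k^\nu\ell_n, \tag{3.4}$$

$$\|e_n\|\le\epsilon_k^{1/2}+|e_m|_k+\sum_{i=m}^{n-1}|w_i|_k. \tag{3.5}$$

*Proof.* We first prove (3.3) for the indices that satisfy (3.4). Fix $k$ and let $n$ be such an index with $k(n)=k$.

Suppose that $\ell_n<\sigma_k/\Lambda_k$. We set $s_n=0$ and apply Lemma 3.2 (b) with $z=e_n$ and $g=S_ke_n$. By (3.2),

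$$\|w_n\|\le C\beta_k^{1+\nu}\ell_n/\sigma_k+C\beta_k(\beta_k^2\sigma_{k+1}/\ell_n)^{1/\nu}.$$

Both terms are geometric in $n$. Their sum over $\sigma_{k+1}\Lambda_{k+1}<\ell_n<\sigma_k/\Lambda_k$ is at most $C\beta_k^{1-6\nu}+C\beta_k^{2/\nu-6}\le C\beta_k^{-4}$.

Suppose next that $\sigma_k/\Lambda_k\le\ell_n\le\sigma_k\Lambda_k$. There are at most $C\beta_k$ such indices. Choose $z\in[h_n,e_n]$ minimizing $|f_k^*(z)|$ and set $s_n=f_k^*(z)$. Then $s_n$ lies between $0$ and $f_k^*(e_n)$, and also between $0$ and $f_k^*(h_n)$. By (3.4) and Lemma 3.2 (a), we have $\|z\|\le\beta_k$ and $\|Tz\|,\|Th_n\|\le C\beta_k^\nu\ell_n$. Hence (3.2) gives

$$\|S_{k-1}z\|+\|S_{k-1}h_n\|\le C\beta_k^{1+8\nu}\epsilon_k,\qquad\|TP_kz\|/\ell_n\le C\beta_k^{2+7\nu}\epsilon_k.$$

Apply Lemma 3.2 (b) with $g=S_kz=S_{k-1}z+s_nf_k$. Put $v=P_{k-1}h_n$ and $\gamma_k=\epsilon_k^{1/(2\nu)}$. For large $k$ we obtain

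$$\|h_n-v\|\le\gamma_k,\qquad\|v\|\le|s_n|\|f_k\|+\gamma_k.$$

Here $v\in V_{k-1}$ and $\phi_k(v)=f_k^*(h_n)$. In particular $|s_n|\le|\phi_k(v)|\le B:=C\beta_k$, and we may take $B\ge1$. The definition of $\omega_k$, applied to $\pm v/B$ and $|s_n|/B$, gives $\|v-s_nf_k\|\le B\omega_k(\gamma_k)$. These indices therefore contribute at most $C\beta_k^2\omega_k(\gamma_k)=o(\beta_k^{-3})$ to the sum. This proves (3.3) for the indices considered, if $k_0$ is large.

Now let $N\le n\le n_\delta$, put $k=k(n)$, and assume that (3.4) holds for the indices $N,\dots,n-1$. If $n\ge1$, then $\|e_{n-1}\|\le\beta_k$, so the second inequality in (3.4) holds for $n$ by Lemma 3.2 (a). If $n=0$, it holds by hypothesis. Consequently

$$\|S_{k-1}e_n\|\le C\beta_k^{1+8\nu}\epsilon_k\le\epsilon_k^{1/2}.$$

For $N\le i<n$ we have $k(i)\le k$. Subtracting $s_if_{k(i)}$ from $e_i$ therefore leaves $P_ke_i$ unchanged and does not increase $|f_k^*(e_i)|$. Hence $|e_{i+1}|_k\le|e_i|_k+|w_i|_k$, and (3.5) follows. Taking $m=N$ and using $|x|_k\le C\beta_k\|x\|$, we get

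$$\|e_n\|\le\epsilon_k^{1/2}+C\beta_k\Big(c_0+\sum_{j\ge k_0}j^{-3}\Big)\le\beta_k,$$

provided $k_0$ is large and $c_0$ is small. This completes the induction. $\square$

**4. Convergence analysis.** Let $U$ be one of the open sets $\{e:\|e\|<m,\ \|Te\|>1/m\}$, $m\in\mathbb N$, which cover $\mathcal X\setminus\{0\}$. We consider all runs with $e_0\in U$ and $n_\delta\ge1$.

Multiplying $x^\dagger,x_0,y^\delta,\delta$ by $\lambda>0$, and $\alpha_0$ by $\lambda^{r-\nu}$, multiplies all iterates by $\lambda$. For small $\lambda$, all these runs then satisfy the hypotheses of Lemma 3.3. Indeed, under Rule A we have $(1-1/\tau)\ell_0\le\|Te_0\|\le2\ell_0$, so that $N=0$ for small $\lambda$. Under Rule B, $\|Te_0\|/\ell_0=O(\lambda^{\nu/r})$. Comparison with the zero increment gives $\|h_n\|^\nu\le(\|Te_0\|/\ell_n)^r$, and so $\sum_{n<N}\|h_n\|=O(\lambda^{r/\nu})$.

We perform this scaling once and keep the notation. Then $\ell_0$ stays between two positive constants. Hence $N$ is bounded, $k(n)$ is bounded for each fixed $n$, and $k(n)\to\infty$, all uniformly over the runs. Put $w_n=h_n$ for $n<N$, and let $W_n=\sum_{i<n}w_i$.

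LEMMA 4.1. *Let Assumption 3.1 hold. There is a compact set $\mathcal K\subset\mathcal X$, depending on $U$, such that in all these runs*

$$W_n\in\mathcal K,\qquad e_0-e_n-W_n\in E\qquad(n\le n_\delta).$$

*Moreover, $Te_n\to0$ as $n\to\infty$, uniformly over the runs.*

*Proof.* For fixed $n$ we have $\|e_n\|\le2^n\|e_0\|$, so $h_n$ stays in a compact set by Lemma 3.2 (c). The same holds for $w_n$, because $k(n)$ and $s_n$ are bounded. By (3.3), the sums $\sum_{i\ge n}\|w_i\|$ tend to zero uniformly. The set of all $W_n$ is therefore totally bounded. The second inclusion follows from (3.3). Finally, (3.4) gives $\|Te_n\|\le C_1\beta_k^{8\nu}\sigma_k$ with $k=k(n)$, and this tends to zero. $\square$

THEOREM 4.2. *Let Assumption 3.1 hold, let $x_0\in\mathcal X$, and use Rule A or Rule B.*

(a) *If $\{f_k\}$ is a Schauder basis of $\mathcal X$, the method converges for every $x^\dagger$.*

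(b) *If $E$ has infinite codimension, the method blows up for all $x^\dagger$ in an open dense subset of $\mathcal X$.*

(c) *If $\{f_k\}$ is not a Schauder basis of $E$, the iterates with exact data are unbounded for all $x^\dagger$ in a residual subset of $\mathcal X$.*

*Proof.* Under Rule A we have $n_\delta\to\infty$ as $\delta\to0$, since $\mu^{n_\delta}(\|Te_0\|-\delta)\le\tau\delta$. We can therefore treat the limit $n\to\infty$ for exact data together with the limit $\delta\to0$ along $n=n_\delta$.

(a) Let $K=\sup_k\|P_k\|$. Then $|x|_k\le3K\|x\|$, and $|x|_k\to0$ uniformly on compact sets. Fix $e_0$ and a large $m$. By Lemma 3.2 (c), $e_m$ stays in a compact set as the data vary. Thus (3.3) and (3.5) give

$$\limsup\|e_n\|\le3K\sum_{j\ge\kappa_m}j^{-3},$$

where $\kappa_m$ is the least value of $k(m)$ over the runs. Now let $m\to\infty$.

(b) The set $E+\mathcal K$ is the preimage of a compact subset of the infinite-dimensional space $\mathcal X/E$. It is therefore weakly closed and nowhere dense. Suppose the errors are bounded along some sequence in either of the two limits. Since $Te_n\to0$ and $T$ is injective, they converge weakly to zero along it. By Lemma 4.1, $e_0\in E+\mathcal K$. So the method blows up whenever $e_0\in U\setminus(E+\mathcal K)$. Undoing the scaling and taking the union over $U$ proves (b).

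(c) Suppose that the set of $e_0$ admitting a bounded run with exact data is not meagre. By (b), $E$ has finite codimension. There are $U$ and $M$ such that the set $A$ of those $e_0\in U$ admitting a run with $\sup_n\|e_n\|\le M$ is dense in some ball.

Take such a run and put $W=\lim W_n\in\mathcal K$. Since $e_n$ converges weakly to zero, $e_0-W\in E$. Given $k\ge1$, let $n\ge N$ be the first index with $k':=k(n)>k$. Then $e_0-e_n-W_n\in\operatorname{span}\{f_1,\dots,f_k\}$, and so

$$P_k(e_0-W)=e_n-S_ke_n-P_k(W-W_n).$$

By (3.2), (3.3) and (3.4),

$$\|S_ke_n\|\le C\beta_{k'}^{1+8\nu}\epsilon_{k'}\le C,\qquad\|P_k(W-W_n)\|\le C\beta_k\sum_{j>k}\beta_j^{-3}\le C.$$

Hence $A\subset\mathcal K+M_1Z$ for some $M_1$, where

$$Z:=\{x\in E:\|P_kx\|\le1\ \text{for all }k\ge0\}$$

is closed, convex and symmetric. The set $\mathcal K+M_1Z$ is closed, so it contains a ball.

Applying a bounded projection onto $E$, translating and dilating, we find that the unit ball $B_E$ of $E$ lies in $\mathcal K'+M_2Z$, with $\mathcal K'\subset E$ compact. Cover $\mathcal K'$ by finitely many balls of radius $1/2$ with centres in $\operatorname{span}\{f_k\}$. Each centre belongs to a multiple of $Z$. Therefore $B_E\subset M_3Z+\frac12B_E$, and iteration gives $B_E\subset2M_3Z$. So the $P_k$ are uniformly bounded on $E$, contrary to the hypothesis. $\square$

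The theorem leaves undecided only the case where $\{f_k\}$ is a basis of a proper subspace of finite codimension. This case does not arise in our applications. Note also that under Rule A with $y^\delta=y$, the index $n_\delta$ takes every large value as $\delta\to0$. Unbounded iterates for exact data thus imply $\limsup_{\delta\to0}\|x_{n_\delta}\|=\infty$.

THEOREM 4.3. *Let $\mathcal X$ be separable, uniformly convex and not isomorphic to a Hilbert space, and let $\mathcal Y$ be any infinite-dimensional Banach space. There is a compact injective linear operator $T:\mathcal X\to\mathcal Y$ with the following property. For either rule, any choice of its parameters and any $x_0$, the iterates with exact data are unbounded for a residual set of $x^\dagger$.*

*Proof.* The space $\mathcal X^*$ is separable, reflexive and not isomorphic to a Hilbert space. By Lemma 2.2 it has finite-dimensional subspaces $G_1\subset G_2\subset\cdots$ with dense union and $\lambda(G_j)\ge j$. Choose linearly independent unit functionals $\phi_k$ such that each $G_j$ is spanned by an initial segment of them. They are total.

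Let $\{u_k\}$ be a normalized basic sequence in $\mathcal Y$. By Lemma 2.1 we can choose the $\sigma_k$ to decrease so fast that $\omega_k(\epsilon_k^{1/k})\le\beta_k^{-k}$ for $k\ge2$. Then Assumption 3.1 holds.

Suppose the conclusion fails. By Theorem 4.2 (b) and (c), $E$ has finite codimension $d$ and the $P_k$ are uniformly bounded on $E$. Let $Q$ be a bounded projection onto $E$. The operators $P_kQ$ are uniformly bounded projections onto $V_k\cap E$. The space $(I-P_kQ)V_k\subset V_k$ has dimension at most $d$, so there is a projection $R_k$ onto it with $\|R_k\|\le d$. Then

$$\Pi_k=P_kQ+R_k(I-P_kQ)$$

are uniformly bounded projections onto $V_k$. The adjoints $(I-\Pi_k)^*$ project onto $\operatorname{span}\{\phi_1,\dots,\phi_k\}$. This contradicts $\lambda(G_j)\ge j$. $\square$

For a Hilbert norm, Rule A converges by [3, 7]. So a separable uniformly convex space has an equivalent uniformly convex norm for which Rule A converges for all compact injective operators into $\ell^2$, and all $x^\dagger$, if and only if it is isomorphic to a Hilbert space.

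**5. The backward heat equation.** Let $\mathcal X=L^p(0,\pi)$ and $\mathcal Y=L^{\tilde p}(0,\pi)$, with $1<p<\infty$ and $1\le\tilde p\le\infty$. Let $T$ send the initial temperature to the temperature at time $t>0$, under homogeneous Dirichlet conditions. Thus

$$\sigma_k=e^{-k^2t},\qquad u_k(\xi)=\sin k\xi,\qquad\phi_k(x)=\frac2\pi\int_0^\pi x(\xi)\sin k\xi\,d\xi.$$

Functions are extended to be odd and $2\pi$-periodic. With $1/p+1/q=1$, put

$$f(\xi)=c\,|\sin\xi|^{q-2}\sin\xi=\sum_ja_j\sin j\xi,$$

where $c$ is chosen so that $a_1=1$. The function $f(k\xi)$ lies in $V_{k-1}$ and gives equality in Hölder's inequality for $\phi_k$. Therefore $f_k(\xi)=f(k\xi)$.

By symmetry $a_j=0$ for even $j$, and from now on $j$ and $J$ are odd. Multiply $f'\sin\xi=(q-1)f\cos\xi$ by $\sin(j+1)\xi$ and integrate by parts over $(0,\pi)$. This gives $(j+1+q)a_{j+2}=(j+1-q)a_j$, that is,

$$a_j=(-1)^{(j-1)/2}b_j,\qquad b_j=\prod_{i=1}^{(j-1)/2}\frac{q-2i}{q+2i}. \tag{5.1}$$

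In particular $|a_j|$ is nonincreasing. Since $\frac{1-qx}{1+qx}\le\big(\frac{1-x}{1+x}\big)^q$ for $0\le qx\le1$, we have

$$|a_{j+2}|\le\Big(\frac j{j+2}\Big)^q|a_j|\qquad(j\ge q-1), \tag{5.2}$$

and hence $a_j=O(j^{-q})$. The numbers $B_j=(q+j-1)|a_j|$ satisfy $B_j-B_{j+2}=2\min\{j,q-1\}|a_j|$. Summing, we get

$$R_J:=\sum_{j\ge J}|a_j|\le\frac{q+J-1}{2\min\{J,q-1\}}\,|a_J|,\qquad\text{with equality if }J\ge q-1. \tag{5.3}$$

Assumption 3.1 holds. Indeed, if $S_kx=\sum_{n\le k}c_nf_n$, then $\phi_n(x)=\sum_{j\mid n}a_jc_{n/j}$ for $n\le k$. Induction gives $|c_n|\le n^2\max_{i\le k}|\phi_i(x)|$, so we may take $\beta_k=Ck^3$. Since $\epsilon_k=e^{-(2k-1)t}$, part (c) follows from Lemma 2.1.

By a *character* we mean a completely multiplicative function $\chi:\mathbb N\to\mathbb C$ with $\chi(1)=1$ and $|\chi|\le1$. We put

$$D(\chi):=\sum_ja_j\chi(j).$$

Primes are denoted by $\varpi$, and $\Omega(j)$ counts the prime factors of $j$ with multiplicity. Let $\chi_*$ be the character with $\chi_*(3)=\chi_*(7)=1$ and $\chi_*(\varpi)=-1$ for all other primes. We write $G(q):=D(\chi_*)$.

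LEMMA 5.1. *The function $G$ has exactly one zero $q_*$ in $[8,10]$, and $9.80<q_*<9.82$.*

(a) *If $1<q<q_*$, then $D(\chi)\ne0$ for every character.*

(b) *If $q>q_*$, then $D(\chi)=0$ for a real character with $\chi(2)=0$ and $\sum_n|\chi(n)|<\infty$.*

*Proof.* On $[8,10]$ we have $G=1-b_3-b_5-b_7+b_9H$, where

$$H=\sum_{j\ge9}\chi_*(j)t_j,\qquad t_j=\prod_{i=5}^{(j-1)/2}\frac{2i-q}{2i+q},\qquad t_9=1.$$

The $t_j$ are nonnegative and nonincreasing in $q$, and $\sum t_j=\frac{q+8}{2(q-1)}$ by (5.3). Hence $|H|\le8/7$, and $H$ is Lipschitz with constant $9/98$. Further, $b_3'\ge1/36$, $b_5',b_7'\ge0$, $0\le b_9\le1/126$ and $0\le b_9'\le b_7'/9+1/224$. Thus almost everywhere

$$G'\le-\tfrac1{36}+\tfrac1{196}+\tfrac1{1372}<0.$$

Since $G(8)=6/35$ and $G(10)=-1/63$, there is a unique zero. The bound $|H-1|\le\sum t_j-1$ gives $G(9.80)>10^{-3}$ and $G(9.82)<-5\cdot10^{-4}$.

(a) *The case $8\le q<q_*$.* Put $\eta_j=1-\operatorname{Re}(\chi\chi_*)(j)\ge0$. For $|z_i|\le1$ we have

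$$1-\operatorname{Re}(z_1\cdots z_m)\le m\sum_i(1-\operatorname{Re}z_i).$$

Indeed, on the unit circle this reads $|1-\prod z_i|^2\le m\sum|1-z_i|^2$, and both sides of the displayed inequality are real-affine in each $z_i$. Hence $\eta_j\le\Omega(j)^2\sum_{\varpi\mid j}\eta_\varpi$. By (5.1), $a_\varpi\chi_*(\varpi)=-|a_\varpi|$ for every odd prime. Therefore, with $m$ odd,

$$\operatorname{Re}D(\chi)-G(q)=-\sum_ja_j\chi_*(j)\eta_j\ge\sum_{\varpi>2}\eta_\varpi\Big(|a_\varpi|-\sum_{m\ge3}(1+\Omega(m))^2|a_{\varpi m}|\Big).$$

We have $|a_{3\varpi}|\le|a_\varpi|/9$. For $\varpi\le7$ this follows from $|a_9|\le|a_7|/9$, and otherwise from (5.2). Also $|a_{\varpi m}|\le(3/m)^8|a_{3\varpi}|$ by (5.2), while $(1+\Omega(m))^2\le2m$ and $\sum_{m\ge3}m(3/m)^8<4$. The inner sum is thus at most $\frac89|a_\varpi|$, and $\operatorname{Re}D(\chi)\ge G(q)>0$.

*The case $4/3<q\le8$.* It suffices to show $R_3<1$. For $q\le4$, (5.3) gives $R_3=\frac{|q-2|}{2(q-1)}<1$. For $4\le q\le8$ it gives

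$$R_3=b_3+b_5\Big(1+\frac{|q-6|}{2(q-1)}\Big)\le\frac35+\frac15\cdot\frac43<1.$$

*The case $1<q\le4/3$.* Put $s=q-1$ and $\gamma_j=j^qa_j$. By (5.2), $\gamma_j$ decreases from $\gamma_1=1$ to a limit $\gamma_\infty$. With $x=1/(j+1)$,

$$\gamma_j-\gamma_{j+2}\le\log\frac{\gamma_j}{\gamma_{j+2}}=\int_0^x\frac{2q(q^2-1)u^2}{(1-q^2u^2)(1-u^2)}\,du\le5sx^3.$$

Hence $\gamma_{2m-1}-\gamma_\infty\le\frac58s\sum_{i\ge m}i^{-3}$. This yields $\gamma_\infty>0.74$ and

$$\sum_j(\gamma_j-\gamma_\infty)j^{-q}\le\tfrac58s\big(\zeta(3)+\tfrac13(\zeta(2)-\zeta(3))\big)<0.85s.$$

On the other hand, the Euler product gives

$$\Big|\sum_j\chi(j)j^{-q}\Big|\ge\Big(\sum_jj^{-q}\Big)^{-1}\ge\frac{2s}{1+2s}\ge1.2s.$$

Thus $|D(\chi)|\ge(0.74\cdot1.2-0.85)s>0$.

(b) It suffices to find a real character with $D(\chi)<0$. By dominated convergence we may then assume that $\chi(\varpi)\ne0$ for only finitely many primes, all odd. Multiply these values by $z\in[0,1]$. Since $D=1$ at $z=0$, some $z\in(0,1)$ gives the required character.

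For $q_*<q\le10$ we take $\chi_*$. For $q\ge10$ we choose a set $\mathcal P$ of odd primes, and put $\chi(\varpi)=-(-1)^{(\varpi-1)/2}$ on $\mathcal P$ and $\chi(\varpi)=0$ elsewhere. Then $D(\chi)=\sum(-1)^{\Omega(j)}b_j$, summed over the $j$ whose prime factors all lie in $\mathcal P$. Each $b_j$ is increasing in $q$ for $q\ge j-1$. From $\frac{1-x}{1+x}\le e^{-2x}$ and (5.3),

$$R_J\le\frac{q+J-1}{2J}\,e^{-(J^2-1)/(2q)}\qquad(J\le q-1). \tag{5.4}$$

For $10\le q\le40$ take $\mathcal P=\{3,5,7\}$, so that $D(\chi)\le1-b_3-b_5-(b_7-b_9)+R_{15}$. On $[10,16]$ the function $b_7-b_9=16b_7/(q+8)$ is increasing, and $|b_{15}|\le\frac7{99}\cdot\frac3{13}\cdot\frac17\cdot\frac16$. Hence $D(\chi)\le-\frac1{63}+10^{-3}<0$, by (5.3). On $[16,40]$ we have $b_3+b_5\ge56/45$, $b_7\ge b_9$, and $R_{15}<0.11$ by (5.4). Again $D(\chi)<0$.

For $40\le q\le121$ take $\mathcal P=\{5,7\}$. Then $b_5+b_7>1.28$ and $R_{25}<0.23$, so $D(\chi)<0$.

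For $q\ge121$ let $\mathcal P$ consist of two primes in $(\sqrt q/2,\sqrt q\,]$. They exist because $(x/2,x]$ contains two primes for every $x\ge11$ [13]. For $j\le\sqrt q$, (5.1) gives

$$-\log b_j\le\frac{j^2-1}{2q}\cdot\frac1{1-1/q}\le\frac12.$$

The square $J$ of the smaller prime satisfies $49\le J\le q-1$ and $q<4J$. By (5.4), $D(\chi)\le1-2e^{-1/2}+\frac52e^{-6}<0$. $\square$

The critical exponent needs a separate argument. It is modelled on the classical fact that the Hilbert transform is unbounded on $L^2$ with a weight vanishing to second order.

LEMMA 5.2. *If $q=q_*$, then $\{f_k\}$ is not a Schauder basis of its closed span in $L^p(0,\pi)$.*

*Proof.* Suppose it is, with basis constant $K$. We first transfer this to $L^2$. Let $c=(c_k)$ be real and finitely supported, let $N\ge1$, and put $u=\sum_kc_kf_k$ and $v=\sum_{k\le N}c_kf_k$. Set $m_i=B^{L+1}+B^i$ for $1\le i\le L$, with a large integer $B$. Then $Nm_L<(N+1)m_1$. So $\sum_iv(m_i\xi)$ is a partial sum of the expansion of $\sum_iu(m_i\xi)$ in the system $\{f_k\}$.

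For each nonzero integer vector $(n_i)$ we have $\sum n_im_i\ne0$ for large $B$. Thus, as $B\to\infty$, the vector $(m_i\xi)_i$ modulo $2\pi$ converges in distribution to independent uniform variables $\xi_i$. Since $u$ and $v$ are continuous,

$$\mathbb E\Big|\sum_{i\le L}v(\xi_i)\Big|^p\le K^p\,\mathbb E\Big|\sum_{i\le L}u(\xi_i)\Big|^p.$$

Divide by $L^{p/2}$ and let $L\to\infty$. The functions $u,v$ have mean zero and $p<2$, so the central limit theorem gives $\|v\|_{L^2}\le K\|u\|_{L^2}$. With $*$ denoting Dirichlet convolution, this reads

$$\|a*(c\,\mathbf 1_{[1,N]})\|_{\ell^2}\le K\|a*c\|_{\ell^2}. \tag{5.5}$$

Let $\mathcal F_m$ be the set of divisors of $(m!)^m$. For each $j$ we have $|j\mathcal F_m\triangle\mathcal F_m|=o(|\mathcal F_m|)$ as $m\to\infty$. For $\psi\in L^2(\mathbb R)$ and $s\in\mathbb R$ put

$$c^s_n=\chi_*(n)\mathbf 1_{\mathcal F_m}(n)\,\psi(\log n-s),\qquad(\Gamma\psi)(z)=\sum_ja_j\chi_*(j)\,\psi(z-\log j).$$

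As functions of $(n,s)$, the expressions $(a*c^s)_n$ and $\chi_*(n)\mathbf 1_{\mathcal F_m}(n)(\Gamma\psi)(\log n-s)$ differ in $L^2(\mathbb N\times\mathbb R)$ by at most

$$\|\psi\|_{L^2}\sum_j|a_j|\,|j\mathcal F_m\triangle\mathcal F_m|^{1/2}=o(|\mathcal F_m|^{1/2}).$$

Restricting $c^s$ to $n\le e^s$ replaces $\psi$ by $\psi_-=\psi\mathbf 1_{(-\infty,0]}$. Square (5.5), integrate over $s$, divide by $|\mathcal F_m|$ and let $m\to\infty$. We obtain

$$\|\Gamma\psi_-\|_{L^2}\le K\|\Gamma\psi\|_{L^2}.$$

Now take $\psi(z)=\max\{1-|z|/R,0\}$ and let $R\to\infty$. Since $\sum a_j\chi_*(j)=0$,

$$\|\Gamma\psi\|_{L^2}\le\|\psi'\|_{L^2}\sum_j|a_j|\log j\to0.$$

But for $0<z<1$ we have $(\Gamma\psi_-)(z)\to\sum_{j\ge3}a_j\chi_*(j)=-1$. This contradicts Fatou's lemma. $\square$

THEOREM 5.3. *Let $p_*=q_*/(q_*-1)$, so that $1.113<p_*<1.114$. Consider the backward heat equation with $\mathcal X=L^p(0,\pi)$, $1<p<\infty$, with $\mathcal Y=L^{\tilde p}(0,\pi)$, $1\le\tilde p\le\infty$, and with any final time $t>0$. Use Rule A or Rule B with any initial guess.*

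(a) *If $p>p_*$, the method converges for every $x^\dagger\in L^p(0,\pi)$.*

(b) *If $p=p_*$, the iterates with exact data are unbounded for a residual set of $x^\dagger$.*

(c) *If $p<p_*$, the method blows up for all $x^\dagger$ in an open dense set. In particular it blows up for a dense set of sine polynomials.*

*Proof.* (a) Here $q<q_*$. The nonzero multiplicative functionals on the Banach algebra $\ell^1(\mathbb N)$, under Dirichlet convolution, are given by the characters. By Lemma 5.1 (a) and Gelfand's theorem, $a$ is invertible in this algebra; this is the Wiener lemma of [5]. The dilations $x(\xi)\mapsto x(n\xi)$ are isometries of $L^p(0,\pi)$. Hence $x\mapsto\sum_ja_jx(j\,\cdot)$ is an isomorphism of $L^p(0,\pi)$. It maps $\{\sin k\xi\}$, which is a basis by the theorem of M. Riesz, to $\{f_k\}$. Theorem 4.2 (a) applies.

(b) This follows from Lemma 5.2 and Theorem 4.2 (c).

(c) Take $\chi$ from Lemma 5.1 (b) and put

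$$g_i(\xi)=\sum_n\chi(n)\sin(2^in\xi),\qquad i\ge0.$$

These functions are bounded and nonzero. They have disjoint spectra, so they are linearly independent. We have

$$\frac2\pi\int_0^\pi g_if_k\,d\xi=\sum_{jk=2^in}a_j\chi(n),$$

where only odd $j$ and $n$ contribute. The sum is empty unless $k=2^ik'$ with $k'$ odd, and then it equals $\chi(k')D(\chi)=0$. So every $g_i$ annihilates $E$, which therefore has infinite codimension. Theorem 4.2 (b) applies. $\square$
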